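# Learning One Power of a Poisson Binomial Distribution from Other Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$th power $P_k$ of a Poisson Binomial Distribution (PBD) with parameters $p_1,\dots,p_n$ is the PBD with parameters $p_1^k,\dots,p_n^k$. Fotakis, Kontonis, Krysta and Spirakis studied learning these distributions when each of them can be queried. We ask for the cost of learning a power $P_b$ that cannot be queried, from adaptive queries to the powers with indices in a set $S$.

For every fixed finite $S$, target $b$ and accuracy, we determine the logarithm of the query complexity up to a constant factor. The complexity is polynomial in $n$ if and only if some element of $S$ divides $b$. Otherwise it is $\exp(\Theta(n^{\gamma}\ln^{\theta}n))$, where
$$\gamma=\min\Big\{1,\frac{2}{1+4b\rho}\Big\},$$
$\rho$ is the density of the integers having a divisor in $S$, and $\theta\in[0,1]$ is explicit. For example, given samples from $P_2$, learning $P_4$ costs $n^{\Theta(1)}$, learning $P_3$ costs $\exp(\Theta(n^{2/7}\ln n))$, and learning $P_1$ costs $\exp(\Theta(n^{2/3}))$. The formula for $\gamma$ extends to infinite $S$. In particular, learning a PBD from all of its higher powers takes $\exp(n^{2/5+o(1)})$ queries.

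## 1 Introduction

### 1.1 The Model and the Missing Power Problem

A PBD of order $n$ with parameter vector $\mathbf p\in[0,1]^n$ is the law of a sum of independent Bernoulli variables with means $p_1,\dots,p_n$. Following Fotakis, Kontonis, Krysta and Spirakis [11], we call the PBD $P_k$ with parameters $p_1^k,\dots,p_n^k$ its $k$th *power*. In their model a query names an index $k$ and returns a fresh sample from $P_k$, and every power to be learned may also be queried.

We drop this last assumption. Fix a nonempty set $S\subseteq\mathbb N=\{1,2,\dots\}$, a target $b\in\mathbb N$ and an accuracy $\varepsilon\in(0,1/2)$. In the *missing power problem*, an algorithm knows $n$ and adaptively queries powers $P_a$ with $a\in S$. For every $\mathbf p$, it must output with probability at least $2/3$ a distribution within total variation distance $\varepsilon$ of $P_b$. Let $N(n)$ be the least worst-case number of queries of such an algorithm.

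Any one power determines the multiset of parameters, and hence all other powers. The question is how stable this determination is. If $b\in S$, then $N(n)=O(1)$ by [5].

### 1.2 Motivation

**Random coverage.** The application behind [11] is the following. A random subset of an $n$-element set omits element $i$ with probability $p_i$, independently over $i$. The number of elements left uncovered by $k$ independent such subsets has law $P_k$. The missing power problem asks whether coverage statistics for some group sizes predict those for another size.

**Extrapolating between powers.** For a Binomial distribution whose parameter is not extremely close to $0$ or $1$, constantly many samples from two well-chosen powers suffice to learn all powers [11]. It is natural to ask how much of this extrapolation survives when the parameters differ.

### 1.3 Our Results

Let $\mathcal M(S)=\{aj:a\in S,\ j\in\mathbb N\}$ be the set of multiples of $S$. For finite $S$ it is periodic, and we write $\rho(S)$ for its density. Put
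$$S_+=\{a\in S:a>b\},\qquad \rho=\rho(S),\qquad \rho_+=\rho(S_+),$$
and define
$$\gamma=\min\Big\{1,\frac2{1+4b\rho}\Big\},\qquad
\theta=\begin{cases}1&\text{if } 4b\rho<1\text{ or }S_+=\emptyset,\\[2pt] \dfrac{4b(\rho-\rho_+)}{1+4b\rho}&\text{otherwise.}\end{cases}$$
The constants in all our bounds may depend on $S$, $b$ and $\varepsilon$.

**Theorem 1.1.** *If $S$ is finite and contains no divisor of $b$, then $N(n)\ge\exp(\Omega(n^\gamma\ln^\theta n))$.*

A non-adaptive algorithm matches this bound, including the power of the logarithm. We bound only its queries, not its running time.

**Theorem 1.2.** *If $S$ is finite and contains no divisor of $b$, then Algorithm 1 learns $P_b$ with $\exp(O(n^\gamma\ln^\theta n))$ queries.*

A single divisor of $b$ in $S$ makes the problem polynomial.

**Theorem 1.3.** *If $S$ is finite, $b\notin S$, and $S$ contains a divisor of $b$, then $\Omega(\sqrt n)\le N(n)\le n^{O(1)}$.*

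For infinite $S$, the set $\mathcal M(S)$ need not have a natural density. Davenport and Erdős [8] proved, however, that the following two limits exist and agree, and we use them to define $\rho(S)$:
$$\rho(S)=\lim_{x\to\infty}\frac1{\ln x}\sum_{\lambda\in\mathcal M(S),\,\lambda\le x}\frac1\lambda=\lim_{k\to\infty}\rho(S\cap[1,k]).\tag{1}$$

**Theorem 1.4.** *For every nonempty $S\subseteq\mathbb N$ containing no divisor of $b$, we have $N(n)=\exp(n^{\gamma+o(1)})$.*

Some instances follow.

| Available powers $S$ | Target $b$ | Order of $\ln N(n)$ |
|---|---|---|
| $\{2\}$ | 4 | $\ln n$ |
| $\{2\}$ | 3 | $n^{2/7}\ln n$ |
| $\{2,4\}$ | 3 | $n^{2/7}\ln^{3/7}n$ |
| $\{2\}$ | 1 | $n^{2/3}$ |
| $\{3\}$ | 1 | $n^{6/7}$ |
| $\{4\}$ | 1 | $n$ |
| $\{5\}$ | 1 | $n\ln n$ |
| $\{2,3\}$ | 1 | $n^{6/11}$ |
| $\{2,3,4,\dots\}$ | 1 | $n^{2/5+o(1)}$ |

Here is the intuition for $\gamma$, ignoring logarithms. With $e^{d}$ queries one sees the power sums $\sum_i p_i^\lambda$ for $\lambda\in\mathcal M(S)$ up to about $d$. By Müntz approximation, these determine the mean of $P_b$ to within $nd^{-2b\rho}$. Realizing this uncertainty with actual Bernoulli variables takes about $d$ parameters well inside $(0,1)$, and these give $P_b$ a standard deviation of about $\sqrt d$. The threshold is therefore $nd^{-2b\rho}=\sqrt d$, subject to $d\le n$.

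Two steps make the count of $d$ interior parameters precise. Lemma 2.4 shows that $O(d)$ of them suffice for the lower bound. Lemma 3.6 shows that if there are far fewer, their contribution can be removed.

### 1.4 Related Work

Daskalakis, Diakonikolas and Servedio [5] showed that one PBD can be learned from its own samples at a cost independent of $n$. Diakonikolas, Kane and Stewart [9] sharpened the dependence on $\varepsilon$. The principle that matching power sums forces PBDs to be close appears in Roos [15], Daskalakis and Papadimitriou [7] and [10]. Lemmas 2.2 and 3.3 are versions of it.

The closest work is [11]. Besides its results on Binomials and on separated parameters, it estimates the parameters with $2^{O(n\log(n/\varepsilon))}$ queries to $P_1,\dots,P_n$. It also extends the $2^{\Omega(1/\varepsilon)}$ lower bound of [10] for parameter estimation to the model with powers. The two PBDs in that lower bound are close in every power, so they are no obstacle to learning $P_b$. We know of no earlier study of the missing power problem for general PBDs. Recovery from *exact* power sums with arbitrary exponents is studied by Melánová, Sturmfels and Winter [14].

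The duality between moment matching and polynomial approximation is standard in functional estimation; see Lepski, Nemirovski and Spokoiny [13] and Cai and Low [3]. It also separates integer from non-integer orders in Rényi entropy estimation [1]. Our analytic tools are classical: Blaschke products in Müntz approximation [2, Chapter 4], Markov's moment problem for bounded densities [12], and Hermite's interpolation formula. We prove the forms that we need.

### 1.5 Notation

We write $d_{\rm tv}$ for total variation distance, $\mu_X$ and $\sigma_X^2$ for the mean and variance of $X$, and $s_j(\mathbf x)=\sum_i x_i^j$. The powers for parameter vectors $\mathbf p,\mathbf q$ are $P_k,Q_k$. For a signed measure $\nu$, the total mass of $|\nu|$ is $\|\nu\|$. We set
$$L=\ln n,\qquad \alpha=2b\rho,\qquad \alpha_+=2b\rho_+.$$
The proofs choose a large constant $A$ and a small constant $c$. Until these are fixed, implicit constants do not depend on them. In the proofs of the theorems, $n$ is sufficiently large in terms of all constants.

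## 2 Lower Bound for Learning a Missing Power

### 2.1 Preliminaries

Chebyshev's inequality, applied at the midpoint of the two means, gives
$$d_{\rm tv}(X,Y)\ge1-\frac{4(\sigma_X^2+\sigma_Y^2)}{(\mu_X-\mu_Y)^2}.\tag{2}$$

Call $\mathbf p,\mathbf q\in[0,1]^n$ a *$\delta$-hard pair* if $d_{\rm tv}(P_a,Q_a)\le\delta$ for all $a\in S$, while $d_{\rm tv}(P_b,Q_b)>2\varepsilon$.

**Fact 2.1.** *If a $\delta$-hard pair exists, then $N(n)\ge1/(3\delta)$.*

*Proof.* Couple the runs on $\mathbf p$ and $\mathbf q$ one query at a time. With $N$ queries, the outputs differ with probability at most $N\delta$. No output is correct for both vectors, so $N\delta\ge1/3$. ∎

The next two lemmas are proved in Appendix A.

**Lemma 2.2.** *Let $X,Y$ be PBDs with parameters $\mathbf x,\mathbf y\in[0,h]^k$, where $h\le1/4$. Suppose that $s_j(\mathbf x)=s_j(\mathbf y)$ for $1\le j<J$, where $J\in\mathbb N$. Let $Z$ be an independent PBD of order $n-k$ and variance $v\ge 0$, with $n\ge2$. Then*
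$$d_{\rm tv}(X+Z,Y+Z)\le n^2\big(h\min\{2,\sqrt{J/v}\}\big)^J.$$

Suppose in particular that $\mathbf p,\mathbf q$ differ only in coordinates where both are at most $h\le 1/4$, and that their power sums agree at all multiples of $a$ up to $D$. Applying the lemma to the $a$th powers with $J=\lfloor D/a\rfloor+1$ gives
$$d_{\rm tv}(P_a,Q_a)\le n^2(2h^a)^J\le n^2(2h)^D.\tag{3}$$

For a finite set $\Lambda\subset\mathbb N$, define
$$\tau=\tau(\Lambda)=2\sum_{\lambda\in\Lambda}\frac1\lambda,\qquad B(z)=\prod_{\lambda\in\Lambda}\frac{\lambda-z}{\lambda+z}.$$

**Lemma 2.3.** *The following bounds hold uniformly in $\Lambda$.*

1. *For $\beta\in\mathbb N\setminus\Lambda$, $|B(\beta)|=\Theta(e^{-\beta\tau})$, with constants depending only on $\beta$.*
2. *For $\operatorname{Re}z=x\ge0$, $|B(z)|\le e^{-x\tau}\big(e(1+|z|)\big)^{2x}$.*
3. *For $\operatorname{Re}z=-1/2$, $|B(z)|=O(e^{\tau/2})$.*

For finite $S$, the lower and upper bounds use the same exponents. For $D\ge L$ put
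$$\Lambda(D)=\big(\mathcal M(S)\cap[1,D/L]\big)\cup\big(\mathcal M(S_+)\cap[1,D]\big).$$
Let $d(D)=D$ if $S_+\ne\emptyset$ and $d(D)=D/L$ otherwise, so that $\Lambda(D)\subseteq[1,d(D)]$. By periodicity, $\tau(\Lambda(D))=2\rho\ln(D/L)+2\rho_+\ln L+O(1)$. Hence
$$e^{b\tau(\Lambda(D))}=\Theta(R(D)),\qquad\text{where } R(D)=(D/L)^\alpha L^{\alpha_+}.\tag{4}$$
Finally, let $D_*=n^\gamma L^\theta$. Substituting the definitions of $\gamma$ and $\theta$ shows that
$$\sqrt{d(D_*)}\,R(D_*)=n\qquad\text{whenever }\alpha\ge1/2.\tag{5}$$

### 2.2 Vectors with Matching Power Sums

The difference between two multisets of parameters is a signed measure with integer masses. We first show that requiring integer masses costs only a constant amount of mass per moment.

**Lemma 2.4.** *Let $\nu$ be a finite signed measure on $[0,1]$, and let $\Gamma\subset\mathbb N$ be a set of $r$ integers containing $b$. There is a finitely supported signed measure $\tilde\nu$ on $(0,1]$, with integer masses, such that $\int x^\lambda d\tilde\nu=\int x^\lambda d\nu$ for all $\lambda\in\Gamma$, and*
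$$\|\tilde\nu\|\le\|\nu\|+3r+3,\qquad \int x^b\,d|\tilde\nu|\le\int x^b\,d|\nu|+3r+3.$$

*Proof.* By Carathéodory's theorem, the positive and negative parts of $\nu$ can each be replaced by a measure with at most $r+1$ atoms, preserving its mass and its moments indexed by $\Gamma$. So assume that $\nu$ has at most $2r+2$ atoms.

Let $F(t)=\nu([t,\infty))$ for $t>0$. Then
$$\int x^\lambda d\nu=\lambda\int_0^1t^{\lambda-1}F(t)\,dt.$$
We replace the fractional part $F-\lfloor F\rfloor$ by an indicator function, as in Markov's moment problem.

Choose $\lambda_0\in\mathbb N\setminus\Gamma$. As $\xi$ ranges over measurable functions $[0,1]\to[0,1]$, the vectors
$$\Big(\int_0^1t^{\lambda-1}\xi(t)\,dt\Big)_{\lambda\in\Gamma\cup\{\lambda_0\}}$$
form a convex set, which is compact by weak-* compactness. Among its points whose $\Gamma$-coordinates agree with those of $F-\lfloor F\rfloor$, take one maximizing the $\lambda_0$-coordinate, and let $\xi_*$ represent it.

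This is a boundary point, so it has a supporting hyperplane. Thus $\xi_*$ maximizes $\int\phi\,\xi$ over all $\xi$, for some nonzero polynomial $\phi$ with at most $r+1$ terms. It follows that $\xi_*=\mathbf 1_E$ almost everywhere, where $E=\{t\in(0,1]:\phi(t)>0\}$. By Descartes' rule, $\phi$ has at most $r$ positive zeros, so $\mathbf 1_E$ has at most $r+1$ jumps on $(0,\infty)$.

Let $\tilde\nu$ be the signed measure whose tail function is $\lfloor F\rfloor+\mathbf 1_E$ almost everywhere. It has integer masses and the required moments. Taking the floor changes each of the at most $2r+2$ jumps of $F$ by at most one, and $\mathbf 1_E$ adds at most $r+1$ unit jumps. This proves both inequalities. ∎

**Lemma 2.5.** *For every finite $\Lambda\subset\mathbb N\setminus\{b\}$ and every $\Delta\ge1$, there are $\mathbf x,\mathbf y\in[0,1]^k$ with*
$$s_\lambda(\mathbf x)=s_\lambda(\mathbf y)\quad(\lambda\in\Lambda),\qquad s_b(\mathbf x)-s_b(\mathbf y)=\Delta,$$
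$$k=O\big(\Delta e^{b\tau(\Lambda)}+|\Lambda|\big),\qquad s_b(\mathbf x)+s_b(\mathbf y)=O(\Delta+|\Lambda|).$$
*The constants depend only on $b$.*

*Proof.* Let $\Phi(z)=\omega B(z)(1+z)^{-2b-4}$, with $\omega\in\mathbb R$ chosen so that $\Phi(b)=\Delta$. By Lemma 2.3(1), $|\omega|=O(\Delta e^{b\tau})$.

The rational function $\Phi$ is real, is $O(|z|^{-2})$ at infinity, and has all its poles in $(-\infty,-1]$. It is therefore the Laplace transform of the real function
$$g(t)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}\Phi(z)e^{zt}\,dz,\qquad t\ge0,$$
where $x>-1$ is arbitrary. Taking $x=b+1$ and $x=-1/2$, and using parts 2 and 3 of Lemma 2.3, we obtain
$$|g(t)|=O\big(|\omega|\min\{e^{(b+1)(t-\tau)},\,e^{-(t-\tau)/2}\}\big).$$

Let $\nu$ be the image of $g(t)\,dt$ under $t\mapsto e^{-t}$. Then $\int x^\lambda d\nu=\Phi(\lambda)$, which vanishes on $\Lambda$ and equals $\Delta$ at $b$. Integrating the bound on $g$ gives
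$$\|\nu\|=O(|\omega|),\qquad \int x^b\,d|\nu|=O(|\omega|e^{-b\tau})=O(\Delta).$$
Apply Lemma 2.4 with $\Gamma=\Lambda\cup\{b\}$. Let $\mathbf x$ and $\mathbf y$ list the positive and negative atoms of $\tilde\nu$ with multiplicity, and pad the shorter list with zeros. ∎

### 2.3 The Proof of Theorem 1.1

By Fact 2.1, it suffices to construct an $e^{-\Omega(D_*)}$-hard pair. The hypothesis says that $b\notin\mathcal M(S)$, so Lemma 2.5 applies to every finite subset of $\mathcal M(S)$.

**Case 1: $\alpha\ge1/2$.** If $S$ contains some $a<b$, then $\alpha\ge2b/a>2$. So if $\alpha=1/2$, then $S=S_+$ and $D_*=n$. If $\alpha>1/2$, then $\gamma<1$. In either case $d(D_*)\le n$.

Set $D=cD_*$, $d=d(D)$ and $\Delta=A\sqrt d$. For large $n$ we have $\Delta\le d$. Take $\mathbf x,\mathbf y$ from Lemma 2.5 with $\Lambda=\Lambda(D)$. By (4) and (5), their length is
$$k=O\big(A\sqrt d\,R(D)+d\big)=O\big((Ac^{\alpha+1/2}+c)\,n\big).$$
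This is at most $n/2$ if $c$ is small enough in terms of $A$.

Form $\mathbf p$ and $\mathbf q$ from $\mathbf x/4$ and $\mathbf y/4$ by appending $\lfloor n/2\rfloor$ entries equal to $\frac12(d/n)^{1/b}$, and then padding with zeros. The appended entries add little variance to the power $b$, but much more to lower powers.

The means of $P_b$ and $Q_b$ differ by $4^{-b}A\sqrt d$. Their variances are at most their means, which are $O(d)$. By (2), $d_{\rm tv}(P_b,Q_b)\ge1-O(A^{-2})$. Fix $A$ so that this exceeds $2\varepsilon$, and then fix $c$.

For $a\in S_+$, inequality (3) gives $d_{\rm tv}(P_a,Q_a)\le n^22^{-D}$.

Now let $a\in S$ with $a<b$. Then $\alpha>2$, so $d\le\sqrt n$. In the $a$th power, the appended entries have total variance
$$v=\Omega\big(n(d/n)^{a/b}\big)=\Omega\big(d\,n^{1/(2b)}\big).$$
Apply Lemma 2.2 to the $a$th powers with $J=\lfloor D/(aL)\rfloor+1\le2d$. It gives
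$$d_{\rm tv}(P_a,Q_a)\le n^2\big(O(n^{-1/(4b)})\big)^{J}=e^{-\Omega(D)}.$$

**Case 2: $\alpha<1/2$.** Here $D_*=nL$. Apply Lemma 2.5 with $\Lambda=\mathcal M(S)\cap[1,cn]$ and $\Delta=cn^{1-\alpha}$. Since $e^{b\tau(\Lambda)}=O(n^\alpha)$, we have $k=O(cn)$. Fix $c$ so that $k\le n$.

Define $h$ by $h^b=n^{\alpha-1/2}$, and let $\mathbf p,\mathbf q$ be $h\mathbf x,h\mathbf y$ padded with zeros. The means of $P_b$ and $Q_b$ differ by $c\sqrt n$, and their variances are at most $nh^b=o(n)$. By (2), their distance tends to one. For every $a\in S$, inequality (3) gives $d_{\rm tv}(P_a,Q_a)\le n^2(2h)^{cn}=e^{-\Omega(nL)}$. ∎

## 3 Upper Bound for Learning a Missing Power

### 3.1 Preliminaries

A PBD with variance $\sigma^2$ is within distance $7.6/\sigma$ of the normal law with the same mean and variance, rounded to the nearest integer [4, Theorem 7.1]. Two normal laws with $\sigma_1\le\sigma_2$ are within distance $\frac12\big(|\mu_1-\mu_2|/\sigma_1+(\sigma_2^2-\sigma_1^2)/\sigma_1^2\big)$ [6, Proposition B.4]. Together these give the following.

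**Fact 3.1.** *For PBDs $X,Y$ with $0<\sigma_X\le\sigma_Y$,*
$$d_{\rm tv}(X,Y)\le\frac{16+|\mu_X-\mu_Y|}{\sigma_X}+\frac{\sigma_Y^2-\sigma_X^2}{\sigma_X^2}.$$

The next three lemmas are proved in Appendix B. The first two pass between distances and power sums. The third is a Müntz approximation bound that tolerates errors.

**Lemma 3.2.** *Let $X,Y$ be PBDs of order $n\ge4$, with parameters $\mathbf x,\mathbf y$ and variances at most $v$. Suppose that $D\ge\ln n$ and $d_{\rm tv}(X,Y)\le e^{-14D}$. Then*
$$|s_j(\mathbf x)-s_j(\mathbf y)|\le e^{-D}\qquad\text{for }1\le j\le \frac{D}{\ln(e+v/D)}.$$
*In particular, taking $v=n/4$, this holds for $1\le j\le D/\ln n$.*

**Lemma 3.3.** *For every $\varepsilon>0$ there is $J=J(\varepsilon)\in\mathbb N$ with the following property. Let $X,Y$ be PBDs with parameters $\mathbf x,\mathbf y$, and let $V=1+\sigma_X^2+\sigma_Y^2$. If $|s_j(\mathbf x)-s_j(\mathbf y)|\le\sqrt V/J$ for $1\le j\le J$, then $d_{\rm tv}(X,Y)\le\varepsilon$.*

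**Lemma 3.4.** *Let $\nu$ be a finitely supported signed measure on $[0,1]$, let $m\ge1$ and $\eta\ge0$, and let $\Lambda\subseteq\mathbb N\cap[1,m]$. If $|\int x^\lambda d\nu|\le\eta$ for all $\lambda\in\Lambda$, then for every $\beta\in\mathbb N$,*
$$\Big|\int x^\beta d\nu\Big|\le C_\beta\|\nu\|e^{-\beta\tau(\Lambda)}+36^m\eta,$$
*where $C_\beta$ depends only on $\beta$.*

### 3.2 Discussion

The algorithm fits one parameter vector to all available powers.

> **Algorithm 1: Missing Power**
>
> **Input:** $n$, a finite set $S$, a target $b$, and a tolerance $\delta$.
>
> 1. For each $a\in S$, draw $\lceil 9|S|^2(n+1)/\delta^2\rceil$ samples from $P_a$ and form their empirical distribution $\hat P_a$.
> 2. Choose $\mathbf q\in[0,1]^n$ with $d_{\rm tv}(Q_a,\hat P_a)\le\delta/2$ for all $a\in S$. If there is none, choose $\mathbf q$ arbitrarily.
> 3. Return $Q_b$.

**Fact 3.5.** *With probability at least $2/3$, the chosen vector satisfies $d_{\rm tv}(P_a,Q_a)\le\delta$ for all $a\in S$.*

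*Proof.* By Cauchy–Schwarz, the empirical distribution of $T$ samples has expected error at most $\frac12\sqrt{(n+1)/T}\le\delta/(6|S|)$. By Markov's inequality, with probability at least $2/3$ the vector $\mathbf p$ itself is feasible in Step 2. The triangle inequality finishes the proof. ∎

What remains is deterministic: we must show that closeness of the available powers implies closeness of the target powers. Lemmas 3.2–3.4 do this when the target has large variance.

When the variance is small, the mean is needed to higher accuracy. In that case few parameters lie away from $0$ and $1$. The next lemma shows that the contributions of all parameters above a small threshold then nearly cancel between $\mathbf p$ and $\mathbf q$, even for exponents outside $\mathcal M(S)$. We can then apply Lemma 3.4 on a short interval $[0,h]$ and gain a factor $h^b$.

**Lemma 3.6.** *Let $a\in\mathbb N$ and $K=145a$. There is $h_0=h_0(a)>0$ such that the following holds for all $0<h\le h_0$ and $m\in\mathbb N$. Let $\nu$ be a finitely supported signed measure on $[0,1]$ with at most $m$ support points in $(h^{7/6},1-h)$. Suppose that*
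$$\Big|\int x^{aj}d\nu\Big|\le h^{Km}\qquad\text{for all integers }0\le j\le Km.$$
*Then there is $x_*\in(0,h]$ such that*
$$\Big|\int_{(x_*,1]}x^\ell\,d\nu\Big|\le(\|\nu\|+1)h^{3m}\qquad\text{for }1\le\ell\le m.$$

*Proof.* In this proof $C$ denotes constants depending only on $a$. Put $u=h^a$. Let $T(y)=\prod_i(y-x_i^a)$, where $x_i$ runs over the support points in $(h^{7/6},1-h)$. Since $T$ is monic of degree at most $m$, Chebyshev's extremal theorem gives $y_*\in[u/2,u]$ with $|T(y_*)|\ge(u/8)^m$. Set $x_*=y_*^{1/a}$ and
$$W(y)=y^{36m}(1-y)^{108am}\,T(y).$$
The degree of $W$ is at most $Km$.

Let $\mathcal C$ be the positively oriented rectangle with corners $y_*\pm i$ and $2\pm i$. On its left side, $|z|\ge u/2$ and $|1-z|\ge1/2$. There we also have $|T(z)|\ge|T(y_*)|$, because $T$ has real roots. The other three sides are at distance at least one from $[0,1]$. Hence
$$|W(z)|\ge C^{-m}u^{37m}\qquad(z\in\mathcal C).\tag{6}$$

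The function $f(z)=z^{\ell/a}$ is analytic on and inside $\mathcal C$, where it is bounded by $3^m$. Consider Hermite's interpolation polynomial
$$\Pi(y)=\frac1{2\pi i}\oint_{\mathcal C}\frac{W(z)-W(y)}{z-y}\,\frac{f(z)}{W(z)}\,dz,$$
which has degree less than $Km$. For $|z|\le3$, the coefficients in $y$ of $(W(z)-W(y))/(z-y)$ have absolute sum at most $6^{Km}$. By (6), those of $\Pi$ have absolute sum at most $C^mu^{-37m}\le h^{-38am}$. The hypothesis on $\nu$ therefore gives
$$\Big|\int\Pi(x^a)\,d\nu\Big|\le h^{(K-38a)m}\le h^{3m}.\tag{7}$$

For $y\in[0,1]\setminus\{y_*\}$, Cauchy's formula gives
$$y^{\ell/a}\,\mathbf 1[y>y_*]-\Pi(y)=\frac{W(y)}{2\pi i}\oint_{\mathcal C}\frac{f(z)\,dz}{W(z)(z-y)}.\tag{8}$$
We evaluate this at $y=x^a$, for each support point $x$.

- If $x\in(h^{7/6},1-h)$, then $T(y)=0$. So $y\ne y_*$ and (8) vanishes.
- If $x\le h^{7/6}$, then $|W(y)|\le y^{36m}\le u^{42m}$.
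- If $x\ge1-h$, then $1-y\le ah\le\sqrt h$, so $|W(y)|\le u^{54m}$.

In the last two cases $y$ is at distance at least $u/4$ from $\mathcal C$, if $h_0$ is small. By (6), the absolute value of (8) is then at most $C^mu^{5m-1}\le h^{3m}$. Integrating against $\nu$ and adding (7) proves the lemma. ∎

### 3.3 The Proof of Theorem 1.2

Run Algorithm 1 with $\delta=e^{-14D}$, where $D=AD_*$ and $A\ge1$. For fixed $A$ it makes $e^{O(D_*)}$ queries. By Fact 3.5 we may assume that $d_{\rm tv}(P_a,Q_a)\le\delta$ for all $a\in S$.

Let $\nu$ put mass $+1$ at each $p_i$ and mass $-1$ at each $q_i$, so that $\|\nu\|\le2n$. Write
$$M(\ell)=\int x^\ell d\nu=s_\ell(\mathbf p)-s_\ell(\mathbf q),\qquad V=1+\sigma_{P_b}^2+\sigma_{Q_b}^2,$$
and note that $M(0)=0$. With $J=J(\varepsilon)$ from Lemma 3.3, it suffices to prove that
$$|M(jb)|\le\sqrt V/J\qquad(1\le j\le J).\tag{9}$$
Let $\bar a=\max S$, and let $K,h_0$ be the constants of Lemma 3.6 for $\bar a$. All $o(1)$ terms below are uniform in $\mathbf p,\mathbf q$.

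**Case 1: $\alpha\ge1/2$.** Put
$$d=d(D),\qquad w=V/d,\qquad t_0=\ln(e+\bar aw).$$
For $a\in S_+$ we have $x^a(1-x^a)\le\bar a\,x^b(1-x^b)$ on $[0,1]$, so $P_a$ and $Q_a$ have variance at most $\bar aV$. Since $d\le D$, Lemma 3.2 gives $|M(aj)|\le e^{-D}$ for $a\in S_+$ and $j\le D/t_0$. It gives the same bound for every $a\in S$ and $j\le D/L$. Consequently,
$$|M(\lambda)|\le e^{-D}\qquad\text{for }\lambda\in\Lambda(D/t),\quad t_0\le t\le D/L,\tag{10}$$
$$|M(\bar aj)|\le e^{-D}\qquad\text{for }0\le j\le d/t_0.\tag{11}$$
By (5), $n=A^{-\alpha-1/2}\sqrt d\,R(D)\le A^{-1}\sqrt d\,R(D)$. Together with (4), this gives
$$n\,e^{-b\tau(\Lambda(D/t))}=O\big(t^\alpha\sqrt d/A\big)\qquad(1\le t\le D/L).\tag{12}$$
We distinguish two ranges of $w$, separated by a small constant $w_0>0$ that depends only on $S$ and $b$.

*Small variance: $w<w_0$.* Set
$$\kappa=\frac1{8+4\alpha},\qquad t=w^{-\kappa},\qquad h=w^{3/(4b)},\qquad m=\lceil2dw^\kappa\rceil.$$
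Since $w\ge1/d$ and $\kappa\le1/8$, we have $t\le d^{1/8}\le D/L$ and $d^{7/8}\le m\le3dw^\kappa$. Because $w^\kappa\ln(1/w)\to0$ as $w\to0$, we can fix $w_0$ so small that $w<w_0$ implies
$$t_0\le2\le t,\qquad h\le\min\{h_0,1/12\},\qquad Km\le d/2,\qquad Km\ln(1/h)\le d.$$
By (11), the moment hypothesis of Lemma 3.6 holds.

Each support point $x\in(h^{7/6},1-h)$ contributes to $V$ at least
$$x^b(1-x^b)\ge\tfrac12\min\{h^{7b/6},h\}=\tfrac12w^{7/8}.$$
So there are at most $2Vw^{-7/8}=2dw^{1/8}\le m$ such points, and Lemma 3.6 applies. Let $\nu'$ be the image of $\nu|_{[0,x_*]}$ under $x\mapsto x/h$. It is supported on $[0,1]$, and
$$M(\ell)=h^\ell\int x^\ell d\nu'+O(nh^{3m})\qquad(1\le\ell\le m).\tag{13}$$

We have $\Lambda(D/t)\subseteq[1,d/t]\subseteq[1,m]$ and $e^{-D}\le h^{3m}$. Thus (10) and (13) give $|\int x^\lambda d\nu'|=O(nh^{2m})$ for all $\lambda\in\Lambda(D/t)$.

Apply Lemma 3.4 to $\nu'$ with $\beta=jb\le Jb\le m$. Using (12) and (13), we get
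$$|M(jb)|=O\big(h^bt^\alpha\sqrt d/A\big)+O\big(n(6h)^{2m}\big).$$
Here $h^bt^\alpha=w^{3/4-\kappa\alpha}\le\sqrt w$. The last term is $o(1)$, since $6h\le1/2$ and $m\ge d^{7/8}=n^{\Omega(1)}$. Therefore
$$|M(jb)|=O(\sqrt V/A)+o(1).\tag{14}$$

*Large variance: $w\ge w_0$.* Take $t=4t_0$. Then $t=O(L)$, so $t\le D/L$. Also $t^\alpha=O(\sqrt w)$ and $\Lambda(D/t)\subseteq[1,D/4]$. Apply Lemma 3.4 directly to $\nu$. By (10) and (12),
$$|M(jb)|\le O\big(t^\alpha\sqrt d/A\big)+36^{D/4}e^{-D}.$$
Since $36^{1/4}<e$, this again gives (14).

The implicit constant in (14) does not depend on $A$, and $V\ge1$. A sufficiently large $A$ therefore yields (9).

**Case 2: $\alpha<1/2$.** Now $D=AnL$, which exceeds all the variances. Lemma 3.2 gives $|M(\bar aj)|\le e^{-D}$ for $j\le D/2$. Take $A=4K$, $m=2n$ and $h=n^{-2}$. Then $Km\le D/2$ and $e^{-D}=h^{Km}$, and $\nu$ has at most $m$ support points in total. For $1\le \ell\le m$, Lemma 3.6 gives
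$$|M(\ell)|\le2nh^\ell+(2n+1)h^{3m}=o(1).$$
This proves (9). ∎

## 4 Bounds for Divisors and for Infinite Sets of Powers

### 4.1 The Proof of Theorem 1.3

Let $a\in S$ divide $b$, and let $J=J(\varepsilon)$. Run Algorithm 1 with $\delta=e^{-14D}$, where $D=JbL$. This takes $n^{O(1)}$ queries. On the event of Fact 3.5, Lemma 3.2 gives $|s_{aj}(\mathbf p)-s_{aj}(\mathbf q)|\le1/n$ for $j\le Jb$. These exponents include $b,2b,\dots,Jb$, so Lemma 3.3 gives $d_{\rm tv}(P_b,Q_b)\le\varepsilon$.

For the lower bound, apply Lemma 2.5 with $\Lambda=S$ and $\Delta=A\sqrt n$. The vectors have length $O(A\sqrt n)$. Extend both to length $n$ with entries $1/2$. The variances of $P_b$ and $Q_b$ are at most $n/4$, so by (2) we can fix $A$ such that $d_{\rm tv}(P_b,Q_b)>2\varepsilon$.

For each $a\in S$, the powers $P_a$ and $Q_a$ have equal means. Their variances are $\Theta(n)$ and differ by $O(\sqrt n)$. By Fact 3.1 the pair is $O(n^{-1/2})$-hard, and Fact 2.1 applies. ∎

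### 4.2 The Proof of Theorem 1.4

For the upper bound, use only the powers in $S\cap[1,k]$ and apply Theorem 1.2. By the second limit in (1), the resulting exponent tends to $\gamma$ as $k\to\infty$.

For the lower bound, fix $0<\gamma'<\gamma$ and let $d=n^{\gamma'}$. Apply Lemma 2.5 with $\Lambda=\mathcal M(S)\cap[1,d]$ and $\Delta=A\sqrt d$. By the first limit in (1), $e^{b\tau(\Lambda)}=d^{\alpha+o(1)}$. The vectors therefore have length $O(Ad^{1/2+\alpha+o(1)}+d)\le n$.

Divide them by four and pad with zeros. The means of $P_b$ and $Q_b$ differ by $4^{-b}A\sqrt d$, and their variances are $O(d)$. For large $A$, their distance exceeds $2\varepsilon$ by (2). Inequality (3) gives $d_{\rm tv}(P_a,Q_a)\le n^22^{-d}$ simultaneously for all $a\in S$. By Fact 2.1, $\ln N(n)=\Omega(n^{\gamma'})$. ∎

## A Appendix: Lower Bound for Learning a Missing Power

### A.1 The Proof of Lemma 2.2

Let $z=e^{i\varphi}-1$ and $r=|z|\le2$. Since $hr\le1/2$, the characteristic function of $X$ at $\varphi$ is
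$$\prod_i(1+x_iz)=\exp\Big(\sum_{j\ge1}(-1)^{j-1}s_j(\mathbf x)\frac{z^j}{j}\Big),$$
and likewise for $Y$. The two exponents have nonpositive real parts and differ by at most $\sum_{j\ge J}n(hr)^j\le2n(hr)^J$. The exponential is 1-Lipschitz on the left half-plane, so the characteristic functions differ by at most the same amount.

Since $|1+pz|^2=1-p(1-p)r^2$ for $p\in[0,1]$, the characteristic function of $Z$ has modulus at most $e^{-vr^2/2}$. Moreover, $r^Je^{-vr^2/2}\le\min\{2,\sqrt{J/v}\}^J$.

By Cauchy–Schwarz and Parseval's identity, the distance between two laws on $\{0,\dots,n\}$ is at most $\frac12\sqrt{n+1}$ times the largest difference of their characteristic functions. The lemma follows because $n\sqrt{n+1}\le n^2$. ∎

### A.2 The Proof of Lemma 2.3

For positive integers $\lambda\ne\beta$ we have $\ln\big|\frac{\lambda-\beta}{\lambda+\beta}\big|=-2\beta/\lambda+O_\beta(\lambda^{-3})$. Summing over $\Lambda$ gives part 1.

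For the other parts, write $x=\operatorname{Re}z$ and use
$$\ln\Big|\frac{\lambda-z}{\lambda+z}\Big|=-\operatorname{artanh}\frac{2\lambda x}{\lambda^2+|z|^2}.$$
If $x\ge0$, the inequality $\operatorname{artanh}u\ge u$ and comparison with an integral give
$$\ln|B(z)|+x\tau\le2x\sum_{\lambda\ge1}\frac{|z|^2}{\lambda(\lambda^2+|z|^2)}\le2x\big(1+\ln(1+|z|)\big).$$
This is part 2. If $x=-1/2$, the logarithm of the modulus of each factor is at most $\operatorname{artanh}\frac{\lambda}{\lambda^2+1/4}=\frac1\lambda+O(\lambda^{-3})$. Summing gives part 3. ∎

## B Appendix: Upper Bound for Learning a Missing Power

For a PBD $X$ and complex $|\zeta|\le1$,
$$e^{-2\sigma_X^2|\zeta|^2}\le\big|\mathbb E\,e^{\zeta(X-\mu_X)}\big|\le e^{\sigma_X^2|\zeta|^2}.\tag{15}$$
Indeed, $|e^u-1-u|\le|u|^2$ for $|u|\le1$. So the factor contributed by a parameter $p$ differs from $1$ by at most $p(1-p)|\zeta|^2\le1/4$.

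### B.1 The Proof of Lemma 3.2

Put $\delta=e^{-14D}$ and $r=\frac14(1+v/D)^{-1/2}$. For $|z|\le r$, let $\zeta=\log(1+z)$. Then $|\zeta|\le2r\le1/2$ and $v|\zeta|^2\le D/4$. Also $|\mu_X-\mu_Y|\le n\delta\le1$. Cauchy–Schwarz and (15) give
$$\big|\mathbb Ee^{\zeta(X-\mu_X)}-\mathbb Ee^{\zeta(Y-\mu_X)}\big|^2\le2\delta\Big(\mathbb Ee^{2(\operatorname{Re}\zeta)(X-\mu_X)}+\mathbb Ee^{2(\operatorname{Re}\zeta)(Y-\mu_X)}\Big)\le8\delta e^D.$$
By (15), $|\mathbb Ee^{\zeta(X-\mu_X)}|\ge e^{-D/2}$. Hence
$$\Big|\prod_i\frac{1+y_iz}{1+x_iz}-1\Big|\le3\sqrt\delta\,e^D=3e^{-6D}\le\frac12.$$
The principal logarithm of this product is thus analytic on $|z|\le r$ and bounded by $6e^{-6D}$. Its $j$th Taylor coefficient is $\pm(s_j(\mathbf x)-s_j(\mathbf y))/j$.

In the stated range of $j$ we have $j\le D\le e^D$ and $r^{-j}\le4^De^{D/2}\le e^{2D}$. Cauchy's estimate gives
$$|s_j(\mathbf x)-s_j(\mathbf y)|\le6e^{-3D}\le e^{-D},$$
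because $D\ge1$. The last assertion follows from $e+n/4\le n$. ∎

### B.2 The Proof of Lemma 3.3

Suppose that for every $J$ there is a counterexample $(X_J,Y_J)$, with associated quantity $V_J$. The $j$th cumulant of a PBD is a fixed linear combination of $s_1,\dots,s_j$. So for each fixed $j$, the $j$th cumulants of $X_J$ and $Y_J$ differ by $o(\sqrt{V_J})$. After passing to a subsequence, $V_J$ either tends to infinity or is bounded.

If $V_J\to\infty$, both variances are $(1/2+o(1))V_J$ and the means differ by $o(\sqrt{V_J})$. Fact 3.1 gives $d_{\rm tv}(X_J,Y_J)\to0$, a contradiction.

If $V_J$ is bounded, subtract $\lfloor\mu_{X_J}\rfloor$ from both variables. By (15), the shifted variables have uniformly bounded moment generating functions on $[-1,1]$. Along a further subsequence, both converge in distribution and in all moments. The two limits have equal cumulants and finite moment generating functions near zero, so they coincide. On $\mathbb Z$, convergence in distribution implies convergence in total variation. Thus $d_{\rm tv}(X_J,Y_J)\to0$, again a contradiction. ∎

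### B.3 The Proof of Lemma 3.4

We may assume that $m$ is an integer and that $\beta\notin\Lambda$. The function $G(z)=\int_{(0,1]}x^z\,d\nu$ is entire and is bounded by $\|\nu\|$ on $\operatorname{Re}z\ge0$. Integrate
$$\frac{G(z)}{B(z)}\cdot\frac{2\beta}{z^2-\beta^2}$$
around a large half-disc in the right half-plane. The contribution of the arc tends to zero. On the imaginary axis $|B|=1$, and $\frac1{2\pi}\int_{\mathbb R}\frac{2\beta\,dy}{y^2+\beta^2}=1$. The residue theorem therefore gives
$$\Big|\frac{G(\beta)}{B(\beta)}+\sum_{\lambda\in\Lambda}\frac{G(\lambda)}{B'(\lambda)}\cdot\frac{2\beta}{\lambda^2-\beta^2}\Big|\le\|\nu\|.$$

We have $2\beta/|\lambda^2-\beta^2|\le2$. Enlarging $\Lambda$ to $\{1,\dots,m\}$ can only decrease $|B'(\lambda)|$, so
$$\frac1{|B'(\lambda)|}\le\frac{(m+\lambda)!}{(\lambda-1)!\,\lambda!\,(m-\lambda)!}\le\lambda\,3^{m+\lambda}\le m\,9^m.$$
Since $|B(\beta)|\le1$, it follows that
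$$|G(\beta)|\le\|\nu\|\,|B(\beta)|+2m^29^m\eta.$$
Lemma 2.3(1) and the inequality $2m^2\le4^m$ complete the proof. ∎
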